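# A SHORT PROOF OF SUBSEQUENTIAL CONVERGENCE FOR AN AVERAGED TIKHONOV METHOD IN MONOTONE HIERARCHICAL NASH GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the averaged projected Tikhonov method of Lampariello, Sagratella and Sasso for a Nash game played over the equilibria of another game. Their main theorem concerns monotone games with nonsmooth convex terms, compact convex strategy sets, and suitably coupled vanishing parameters. It asserts that the averages have a unique limit point, which is a variational equilibrium. Under the same assumptions, we deduce from two short lemmas that every limit point is a variational equilibrium, with the same error bounds. Neither maximal monotonicity nor an existence theorem is needed. We do not prove the uniqueness clause, because it is false: for every admissible choice of parameter sequences, we construct a three-dimensional problem with linear payoffs whose averages accumulate on a whole segment.

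**Key words.** Generalized Nash Equilibrium Problems, Hierarchical Variational Inequalities, Tikhonov Methods, Averaging, Limit Points

**MSC codes.** 90C33, 90C25, 65K15, 91A65

## 1. Introduction.

We study Generalized Nash Equilibrium Problems (GNEP) in which the players must jointly choose an equilibrium of a lower-level Nash Equilibrium Problem (NEP). Payoffs at both levels may contain nonsmooth convex terms. Lampariello, Sagratella and Sasso [10] associate with this model two nested Generalized Variational Inequalities (GVI), which they treat by averaging projected Tikhonov steps. Their main result [10, Theorem 5.3] states that, under Assumptions **A**–**D** recalled below, the averages have a unique limit point and this point solves the upper-level GVI, hence the GNEP.

Vanishing Tikhonov terms have been used for hierarchical minimization [4, 14], optimization over the solutions of a variational inequality [8], and nested variational inequalities [2, 5, 9, 13]. The analyses in [8, 9, 13] have a single-valued lower-level operator. Those in [2, 5] handle set-valued terms by resolvents, and so concern different algorithms. For explicit subgradient steps at both levels, the proof in [10] is the only one we know. It goes through an existence theorem for GVIs and the calculus of maximal monotone operators.

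Under Assumptions **A**–**D**, we prove that every limit point of the averages solves the upper-level GVI, and we recover the bounds of [10, Theorem 5.2] with the same constants (Theorem 4.2). The proof uses two lemmas, each applied at both levels. One describes the solution set of a GVI by linear inequalities (Lemma 3.2). The other is a telescoping estimate which shows that the averages satisfy these inequalities in the limit (Lemma 4.1). Existence of equilibria comes out as a consequence.

The only part of [10, Theorem 5.3] that we leave out is uniqueness of the limit point, and that part is false. For every pair of parameter sequences satisfying Assumptions **C** and **D**, there is a problem satisfying Assumptions **A** and **B** whose variational equilibria form a segment, all of whose points are limit points of the averages (Theorem 5.1).

The ingredients of the convergence proof have earlier sources. Lemma 3.2 is Minty's argument [11] in its classical form for mixed variational inequalities; see [6, Chapter II] and, in the hierarchical setting, [5, Example 1.3 and Lemma 2.1]. Averaging of projected steps goes back to [3], and Lemma 4.1 is a weighted form of Zinkevich's regret bound [15]. Dividing by the Tikhonov parameter to reach the upper level is done in [8, Proposition 3.2] and in [10], from which we also keep the plan of bounding two Minty gaps. Our contributions are the reduction of the proof to these elementary steps (see Remark 4.3) and the counterexample, which we have not seen elsewhere.

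In section 2 we recall the model, and in section 3 its GVI formulation. Section 4 contains the convergence proof, and section 5 the counterexample. Complexity bounds are derived in section 6.

## 2. The hierarchical Nash equilibrium model.

We keep the notation and assumptions of [10]. All functions $\theta$ below are continuously differentiable on $\mathbb R^p$, and all functions $\varphi$ are real-valued on the whole space of their variables.

### 2.1. The lower-level NEP.

Split $y\in\mathbb R^p$ into blocks $y^1,\dots,y^N$. Player $\nu$ chooses $y^\nu\in Y_\nu$, and $y^{-\nu}$ collects the other blocks. With $Y\triangleq Y_1\times\dots\times Y_N$, the equilibrium set $E$ consists of the points $y\in Y$ such that, for every $\nu$,

$$
(\mathrm{NEP}^l)\qquad \theta^l_\nu(y)+\varphi^l_\nu(y^\nu)\le\theta^l_\nu(v^\nu,y^{-\nu})+\varphi^l_\nu(v^\nu),\qquad\forall v^\nu\in Y_\nu .
$$

**Assumptions A**

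- **A1** each $Y_\nu$ is nonempty, convex and compact;
- **A2** each $\theta^l_\nu$ is convex in $y^\nu$;
- **A3** $A^l\triangleq[\nabla_{y^\nu}\theta^l_\nu]_{\nu=1}^N$ is monotone on $Y$;
- **A4** each $\varphi^l_\nu$ is convex (and hence locally Lipschitz).

### 2.2. The upper-level GNEP.

The same variables are split, possibly in a different way, into blocks $x^1,\dots,x^M$. An upper-level equilibrium is a point $x\in E$ such that, for every $\mu$,

$$
(\mathrm{GNEP}^u)\qquad \theta^u_\mu(x)+\varphi^u_\mu(x^\mu)\le\theta^u_\mu(v^\mu,x^{-\mu})+\varphi^u_\mu(v^\mu),\qquad\forall v^\mu:\ (v^\mu,x^{-\mu})\in E .
$$

**Assumptions B**

- **B1** each $\theta^u_\mu$ is convex in $x^\mu$;
- **B2** $A^u\triangleq[\nabla_{x^\mu}\theta^u_\mu]_{\mu=1}^M$ is monotone on $Y$;
- **B3** each $\varphi^u_\mu$ is convex (and hence locally Lipschitz).

## 3. The Generalized Variational Inequality formulation.

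We use two textbook facts about a convex function $\varphi:\mathbb R^n\to\mathbb R$. Both are also used in [10].

- **(F1)** The function $\varphi$ is continuous, and $\partial\varphi$ is nonempty-valued and bounded on compact sets [12, Corollary 10.1.1, Theorems 23.4 and 24.7].
- **(F2)** (Minimum principle.) Let $\theta:\mathbb R^n\to\mathbb R$ be convex and differentiable, and let $K$ be convex. A point $z\in K$ minimizes $\theta+\varphi$ over $K$ if and only if some $\xi\in\partial\varphi(z)$ satisfies $(\nabla\theta(z)+\xi)^\top(v-z)\ge0$ for all $v\in K$ [12, Theorems 23.8, 25.1 and 27.4].

Put $\varphi^l(y)\triangleq\sum_\nu\varphi^l_\nu(y^\nu)$, $\varphi^u(x)\triangleq\sum_\mu\varphi^u_\mu(x^\mu)$, and

$$
F\triangleq A^l+\partial\varphi^l,\qquad G\triangleq A^u+\partial\varphi^u .
$$

The subdifferential of a separable sum is the product of the subdifferentials of its terms, so these are the mappings of [10, (3.1) and Remark 3.6]. Under Assumptions **A** and **B**, they are bounded on $Y$ by (F1). They are also monotone on $Y$: adding two subgradient inequalities to **A3** or **B2** gives, for $T\in\{F,G\}$,

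$$
t_v^\top(y-v)\le t_y^\top(y-v),\qquad\forall y,v\in Y,\quad t_y\in T(y),\quad t_v\in T(v). \tag{3.1}
$$

For $K\subseteq Y$, define

$$
\mathrm{SOL}(T,K)\triangleq\{z\in K:\ \exists t_z\in T(z)\ \text{ such that }\ t_z^\top(v-z)\ge0\ \ \forall v\in K\}.
$$

The *variational equilibria* are the points of $S\triangleq\mathrm{SOL}(G,\mathrm{SOL}(F,Y))$. The next statement is the usual link with the two games; its proof is in Appendix A.

PROPOSITION 3.1. *Under Assumptions **A** and **B**, $E=\mathrm{SOL}(F,Y)$, and every point of $S$ solves* $(\mathrm{GNEP}^u)$.

The following lemma contains all that we need about solution sets.

LEMMA 3.2. *Under Assumptions **A** and **B**, let $T\in\{F,G\}$ and let $K\subseteq Y$ be convex. A point $z\in K$ belongs to $\mathrm{SOL}(T,K)$ if and only if*

$$
t^\top(z-v)\le0,\qquad\forall v\in K,\quad\forall t\in T(v). \tag{3.2}
$$

*In particular, $\mathrm{SOL}(T,K)$ is convex.*

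*Proof.* Necessity follows from (3.1). For sufficiency, write $T=A+\partial\varphi$ and fix $v\in K$. For $s\in(0,1)$, let $v_s=z+s(v-z)\in K$ and pick $\xi_s\in\partial\varphi(v_s)$. Since $v-v_s$ is a positive multiple of $v_s-z$, condition (3.2) at $v_s$ gives

$$
0\le(A(v_s)+\xi_s)^\top(v-v_s)\le A(v_s)^\top(v-v_s)+\varphi(v)-\varphi(v_s).
$$

Letting $s\to0$, we find that $z$ minimizes $v\mapsto A(z)^\top v+\varphi(v)$ over $K$. By (F2), $z\in\mathrm{SOL}(T,K)$. Convexity holds because the inequalities (3.2) are affine in $z$. ∎

## 4. On the solution of the upper-level GNEP.

The method of [10] starts from any $y_1\in Y$. At iteration $k$ it picks arbitrary $f_k\in F(y_k)$ and $g_k\in G(y_k)$, and sets

$$
h_k=f_k+\eta_kg_k,\qquad y_{k+1}=P_Y(y_k-\gamma_kh_k),\qquad z_k=\mathrm{Av}_k[y_j]. \tag{4.1}
$$

Here $P_Y$ is the Euclidean projection onto $Y$, and

$$
\Gamma_k\triangleq\sum_{j=1}^k\gamma_j,\qquad \mathrm{Av}_k[r_j]\triangleq\frac1{\Gamma_k}\sum_{j=1}^k\gamma_jr_j .
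$$

**Assumptions C**

- **C1** $\{\gamma_k\}$ is positive and non-increasing, $\gamma_k\to0$ and $\Gamma_k\to\infty$;
- **C2** $\{\eta_k\}$ is positive and non-increasing.

Under **C1** we have $z_k\in Y$, and

$$
r_j\to0\quad\Longrightarrow\quad\mathrm{Av}_k[r_j]\to0. \tag{4.2}
$$

Indeed, $\limsup_k\|\mathrm{Av}_k[r_j]\|\le\sup_{j>m}\|r_j\|$ for every $m$, because $\Gamma_k\to\infty$.

Let $D$ be the diameter of $Y$, and let $\overline F$ and $\overline G$ be the suprema of the norms of the elements of $F(Y)$ and $G(Y)$. With $\Lambda\triangleq\overline F^2+\eta_1^2\overline G^2$, we have $\|h_j\|^2\le2\Lambda$. A single estimate, with a free weight, serves both levels.

LEMMA 4.1. *Under Assumptions **A**, **B** and **C**, let $w=\{w_j\}$ be positive and non-increasing. For all $v\in Y$ and $k\ge1$,*

$$
\mathrm{Av}_k\!\left[\frac{h_j^\top(y_j-v)}{w_j}\right]\le\varepsilon_k(w)\triangleq\frac{D^2}{2w_k\Gamma_k}+\Lambda\,\mathrm{Av}_k\!\left[\frac{\gamma_j}{w_j}\right].
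$$

*Proof.* Let $u_j=\frac12(D^2-\|y_j-v\|^2)\in[0,D^2/2]$ and $w_0=w_1$. As $P_Y$ is nonexpansive, $\|y_{j+1}-v\|^2\le\|y_j-v-\gamma_jh_j\|^2$. Expanding the square gives

$$
\frac{\gamma_jh_j^\top(y_j-v)-\Lambda\gamma_j^2}{w_j}\le\frac{u_{j+1}-u_j}{w_j}\le\frac{u_{j+1}}{w_j}-\frac{u_j}{w_{j-1}} .
$$

The sum of the right-hand sides over $j\le k$ is at most $D^2/(2w_k)$. Divide by $\Gamma_k$. ∎

Convergence requires the two parameter sequences to be coupled.

**Assumptions D**

- **D1** $\eta_k\to0$;
- **D2** $\gamma_k/\eta_k\to0$;
- **D3** $\eta_k\Gamma_k\to\infty$.

We write $\varepsilon_k(1)$ and $\varepsilon_k(\eta)$ for the choices $w_j\equiv1$ and $w_j=\eta_j$.

THEOREM 4.2. *Under Assumptions **A**–**D**, the averages in* (4.1) *satisfy, for every $k\ge1$,*

$$
f^\top(z_k-v)\le\varepsilon_k(1)+\overline GD\,\mathrm{Av}_k[\eta_j],\qquad\forall v\in Y,\quad\forall f\in F(v), \tag{4.3}
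$$

$$
g^\top(z_k-v)\le\varepsilon_k(\eta),\qquad\forall v\in E,\quad\forall g\in G(v). \tag{4.4}
$$

*Every limit point of $\{z_k\}$ belongs to $S$, and so solves* $(\mathrm{GNEP}^u)$. *In particular, $S\ne\emptyset$ and $\mathrm{dist}(z_k,S)\to0$.*

*Proof.* For $v\in Y$ and $f\in F(v)$, monotonicity gives

$$
f^\top(y_j-v)\le f_j^\top(y_j-v)\le h_j^\top(y_j-v)+\eta_j\overline GD .
$$

Averaging and applying Lemma 4.1 with $w_j\equiv1$ proves (4.3).

For $v\in E=\mathrm{SOL}(F,Y)$, Lemma 3.2 gives $f_j^\top(y_j-v)\ge0$. Hence, for $g\in G(v)$,

$$
g^\top(y_j-v)\le g_j^\top(y_j-v)\le h_j^\top(y_j-v)/\eta_j .
$$

Averaging and applying Lemma 4.1 with $w_j=\eta_j$ proves (4.4).

By (4.2) and Assumptions **C** and **D**, the right-hand sides of (4.3) and (4.4) tend to zero. Let $z$ be a limit point of $\{z_k\}$. By (4.3) and Lemma 3.2 for $(F,Y)$, the point $z$ lies in $E$, and $E$ is convex. By (4.4) and Lemma 3.2 for $(G,E)$, it lies in $S$. The remaining claims follow from Proposition 3.1 and the compactness of $Y$. ∎

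*Remark 4.3.* In [10], the passage from the gap bounds to solutions rests on ten statements: Propositions 3.3, 3.4, 3.9 and 4.1, Theorems 4.2, 4.3 and 5.1, and Lemmas A.3–A.5. These invoke an existence theorem for GVIs, outer semicontinuity, maximality of subdifferentials and normal cones, and the sum theorem for maximal monotone operators. Here the passage needs only Lemma 3.2. Nonemptiness of $E$ is not required in advance, because the limit point itself lies in $E$. Moreover, Lemma 4.1 replaces the separate summations in [10, Theorems 4.6 and 5.2].

The second case of the next result recovers [10, Theorem 5.4].

COROLLARY 4.4. *Let Assumptions **A**–**D** hold. If $S$ is a singleton, then $\{z_k\}$ converges to its element. If $y_k\to\overline y$, then $z_k\to\overline y$ and $\overline y\in S$.*

*Proof.* Apply Theorem 4.2, together with (4.2) for $r_j=y_j-\overline y$ in the second case. ∎

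## 5. On the uniqueness of the limit point.

The uniqueness clause of [10, Theorem 5.3] is taken from [10, Theorem 4.7], whose proof uses [10, Theorem 4.5 a)]. When $\eta_k\to0$, that last result requires $\sum_j\gamma_j\eta_j<\infty$. But **C2** and **D3** give $\sum_{j\le k}\gamma_j\eta_j\ge\eta_k\Gamma_k\to\infty$, so it never applies under Assumptions **C** and **D**.

We show that the clause itself fails. The idea is to place the extreme points of $Y$ so that the Tikhonov solutions move back and forth as $\eta_k$ decreases. The ill-behaved central and regularization paths in [1, 7] are in a similar spirit. Nothing in this section is needed for Theorem 4.2.

THEOREM 5.1. *Let $\{\gamma_k\}$ and $\{\eta_k\}$ satisfy Assumptions **C** and **D**. There is a problem, depending on these sequences, with $p=3$, $N=M=1$ and linear payoffs, that satisfies Assumptions **A** and **B** and has the following property. For every $y_1\in Y$, the set of limit points of $\{z_k\}$ is*

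$$
S=\{(0,0,c):-1\le c\le1\}.
$$

*Proof.* **The problem.** Write points of $\mathbb R^3$ as $y=(a,b,c)$. Take $\theta^l_1(y)=a$, $\theta^u_1(y)=-b$ and $\varphi^l_1=\varphi^u_1=0$, so that $h_j=(1,-\eta_j,0)$. Put

$$
e_k\triangleq\frac{3}{\eta_k\Gamma_k}+(1+\eta_1^2)\,\mathrm{Av}_k[\gamma_j/\eta_j].
$$

Both $e_k$ and $\mathrm{Av}_k[\eta_j]$ depend only on the parameters and tend to zero. Starting from $a_0=1$ and $k_0=0$, we can therefore choose, for $n=1,2,\dots$, first $k_n>k_{n-1}$ and then $a_n>0$ such that

$$
e_{k_n}+\frac{\mathrm{Av}_{k_n}[\eta_j]}{a_{n-1}}\le4^{-n},\qquad a_n=\min\{a_{n-1},\,4^{-n}\eta_{k_n}\}. \tag{5.1}
$$

Let $Y$ be the closed convex hull of the points

$$
q_n\triangleq(a_n,\,2^{-n},\,(-1)^n),\qquad n\ge1 .
$$

Assumptions **A** and **B** hold. Since $Y\subseteq[0,1]^2\times[-1,1]$, we have $D^2\le6$. Also $\overline F=\overline G=1$, so $\varepsilon_k(\eta)\le e_k$.

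**Oscillation.** We claim that, for all $n,j\ge1$ and $(a,b,c)\in Y$,

$$
2^{-n-2}\bigl(1-(-1)^nc\bigr)\le\frac a{\eta_j}+\frac{\eta_j}{a_{n-1}}+2^{-n}-b . \tag{5.2}
$$

Both sides are affine, so it suffices to check each $q_m$. The left-hand side is at most $2^{-n-1}$.

- If $m=n$, the left-hand side is zero and the right-hand side is positive.
- If $m>n$, the right-hand side is at least $2^{-n}-2^{-m}\ge2^{-n-1}$.
- If $m<n$, then $a_m\ge a_{n-1}$. The two fractions sum to at least $2$, so the right-hand side is at least $1$.

The right-hand side of (5.2) equals

$$
\frac{h_j^\top(y-q_n)}{\eta_j}+\frac{\eta_j}{a_{n-1}}+\frac{a_n}{\eta_j},
$$

and $a_n/\eta_j\le4^{-n}$ for $j\le k_n$. Let $c_k$ be the third coordinate of $z_k$. Take $y=y_j$ in (5.2) and average over $j\le k_n$. Lemma 4.1, with $v=q_n$ and $w_j=\eta_j$, and (5.1) give

$$
0\le2^{-n-2}\bigl(1-(-1)^nc_{k_n}\bigr)\le e_{k_n}+\frac{\mathrm{Av}_{k_n}[\eta_j]}{a_{n-1}}+4^{-n}\le2\cdot4^{-n}.
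$$

Thus $|c_{k_n}-(-1)^n|\le2^{3-n}$, and $\{z_k\}$ does not converge.

**The limit set.** As $a_n\to0$, both points $(0,0,\pm1)$ belong to $Y$. Hence $E$, the set of minimizers of $a$ over $Y$, is $\{y\in Y:a=0\}$. For every $n$, the inequalities $0\le b\le2^{-n}+a/a_n$ hold at all $q_m$, and so on $Y$. They force $b=0$ on $E$. Therefore $E$ is the stated segment, and $S=E$ because $\theta^u_1$ vanishes on it.

By Theorem 4.2, the first two coordinates of $z_k$ tend to zero. The third has lower limit $-1$ and upper limit $1$, and $|c_{k+1}-c_k|\le2\gamma_{k+1}/\Gamma_{k+1}\to0$. It therefore accumulates at every point of $[-1,1]$. ∎

*Remark 5.2.* Since the parameters in Theorem 5.1 are arbitrary, no further condition on them alone, such as square summability of $\{\gamma_k\}$, restores uniqueness under Assumptions **A**–**D**. For other algorithms, convergence of the whole averaged sequence is obtained in [2, 5] under additional geometric conditions on the lower level.

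## 6. Complexity bounds for harmonic sequences.

Theorem 4.2 also yields the complexity exponents of [10, Theorem 6.4].

COROLLARY 6.1. *Under Assumptions **A** and **B**, let $\gamma_k=\overline\gamma k^{-\alpha}$ and $\eta_k=\overline\eta k^{-\beta}$, where $\overline\gamma,\overline\eta>0$ and $0<\beta<\min\{\alpha,1-\alpha\}$. Put $\rho\triangleq\min\{\alpha,1-\alpha\}-\beta$. Then Assumptions **C** and **D** hold, and the right-hand sides of* (4.3) *and* (4.4) *are $\mathcal O(k^{-\beta})$ and $\mathcal O(k^{-\rho})$, respectively.*

*Proof.* We have $\Gamma_k\ge k\gamma_k=\overline\gamma k^{1-\alpha}$. Thus $\gamma_k$, $\eta_k$ and $1/\Gamma_k$ are $\mathcal O(k^{-\beta})$, while $\gamma_k/\eta_k$ and $1/(\eta_k\Gamma_k)$ are $\mathcal O(k^{-\rho})$. This gives Assumptions **C** and **D**. Averaging preserves both orders: for $r\in\{\beta,\rho\}$ we have $0<r<1-\alpha$, so

$$
\mathrm{Av}_k[j^{-r}]\le k^{\alpha-1}\int_0^kt^{-\alpha-r}\,dt=\frac{k^{-r}}{1-\alpha-r}. \qquad ∎
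$$

For $\alpha=1/2$ and $\beta=1/4$, both bounds fall below $\delta$ after $\mathcal O(\delta^{-4})$ iterations.

## 7. Conclusions.

Under Assumptions **A**–**D**, we have established the following.

1. Every limit point of the averages is a variational equilibrium, and the gap bounds of [10] hold (Theorem 4.2). The proof consists of one limit along a segment and one telescoping sum, each used at both levels.
2. The uniqueness clause of [10, Theorem 5.3] must be dropped. For every admissible choice of parameters, there is a problem whose limit points fill a segment of variational equilibria (Theorem 5.1).
3. This correction does not affect the complexity exponents for harmonic sequences (Corollary 6.1).

## Appendix A. Proof of Proposition 3.1.

The argument is standard; compare [10, Appendices A.1 and A.3]. By (F2), a point $y\in Y$ lies in $E$ if and only if, for each $\nu$, some $\xi^\nu\in\partial\varphi^l_\nu(y^\nu)$ satisfies

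$$
(\nabla_{y^\nu}\theta^l_\nu(y)+\xi^\nu)^\top(v^\nu-y^\nu)\ge0,\qquad\forall v^\nu\in Y_\nu .
$$

Summing over $\nu$ gives the inequality that defines $\mathrm{SOL}(F,Y)$. Conversely, testing that inequality at $(v^\nu,y^{-\nu})\in Y$ gives the one for player $\nu$. Hence $E=\mathrm{SOL}(F,Y)$.

Now let $x\in S$, and let $g\in G(x)$ satisfy $g^\top(v-x)\ge0$ for all $v\in E$. If $v=(v^\mu,x^{-\mu})\in E$, then **B1** and **B3** give

$$
\theta^u_\mu(v)+\varphi^u_\mu(v^\mu)-\theta^u_\mu(x)-\varphi^u_\mu(x^\mu)\ge(g^\mu)^\top(v^\mu-x^\mu)=g^\top(v-x)\ge0 .
$$

So $x$ solves $(\mathrm{GNEP}^u)$. ∎
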